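\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\te}{\tilde{\theta}}
\newcommand{\ZN}{\mathbb{Z}_N}

\begin{document}
\title{Choosing the Probing Frequencies of Hold-Based Multivariable
Extremum Seeking Under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariable extremum seeking control (ESC) assigns a probing frequency
to each of its $n$ parameters. This paper asks how that assignment
affects the threshold $\nu^*$, the largest fraction of time for which a
denial-of-service (DoS) attacker can block a hold-based loop without
destroying practical stability. We consider strongly convex quadratic
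maps, a small scalar gain, and free-running sinusoidal dithers of equal
amplitude and zero phase, with a common period of $N$ samples and at
least six samples per cycle. Equally spaced frequencies give
$\nu^*=\Theta(1/n)$, and frequencies that successively at least double
give $\nu^*=\Theta(1/\sqrt{n\log n})$. An explicit assignment with
$N\le96n^2$ gives $\nu^*\ge1/75$ for every $n$. The main result is that
a threshold independent of the dimension is attainable if and only if
$N\ge n^{1+c}$ for some fixed $c>0$ and all large $n$. More precisely,
if $n=N^{1-\varepsilon}$ and $N/n$ exceeds an absolute constant, the
best threshold lies between constant multiples of
$\varepsilon/\log(e/\varepsilon)$ and $\varepsilon^{0.44}$. Every
assignment has $\nu^*<1$, even for $n=1$, so holding alone does not
protect this loop against all non-permanent attacks.
\end{abstract}

\section{Introduction}\label{sec:intro}

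A feedback loop that is closed over a network can be attacked by
suppressing its packets. The usual measure of such a denial-of-service
(DoS) attack is the long-run fraction of time that it
occupies~\cite{depersis}, and a basic design question is how large this
fraction may be.

Extremum seeking control (ESC) optimizes an unknown map by adding a
dither to its input and correlating the output with that
dither~\cite{choi}. With $n$ parameters, each one receives its own
frequency~\cite{ghaffari}. These frequencies are normally required only
to be distinct and to avoid a few resonances. A short common period is
desirable, because the averaged description applies only on time scales
over which the tones can be told apart; see~\cite{scheinker} for a recent
analysis of this beat obstruction.

Several works treat ESC with imperfect communication. Labar, Ebenbauer,
and Marconi~\cite{labar} show that intermittent measurements can cause
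divergence. They restore convergence by stopping the dither during the
gaps, which requires the controller to detect them. Time-varying delays
are treated in~\cite{jbara,li}. The closest work is that of Teixeira,
Coutinho, Oliveira, and Krstic~\cite{source}. They study a scalar loop in
which the dither keeps running and the last delivered signals are held.
They identify correlation between the attack and the dither as the
central danger, and they name the case of several probing frequencies as
a direction for future work. For the scalar loop, they state convergence
for every attack fraction below one. We are not aware of a result that
relates the tolerable fraction to the arithmetic of the frequencies.

There is reason to expect such a relation. The information about a given
direction in parameter space is carried by a linear combination of the
$n$ tones. Each tone spreads its energy evenly in time, but a combination
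may place nearly all of it on a few samples. The hold adds a second
weakness, since the attacker can freeze the loop at a rare peak of the
fast tones and keep that value through a swing of the slow ones. We
therefore ask: \emph{which frequencies tolerate an attack fraction that
does not vanish as $n$ grows, and how long must their common period be?}

For the loop defined in Section~\ref{sec:problem} (quadratic maps, small
scalar gain, free-running zero-phase tones of equal amplitude, at least
six samples per cycle), the contributions are the following.
\begin{itemize}
\item We find the exact order of the threshold $\nu^*$ for two natural
choices. It is $1/n$ for equally spaced frequencies and
$1/\sqrt{n\log n}$ for frequencies that successively at least double. An
explicit choice with period $N\le96n^2$ has $\nu^*\ge1/75$
(Theorems~\ref{thm:explicit} and~\ref{thm:structured}).
\item Write $n=N^{1-\varepsilon}$. If $N/n$ exceeds an absolute
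constant, some choice of frequencies has
$\nu^*\ge c\,\varepsilon/\log(e/\varepsilon)$
(Theorem~\ref{thm:random}).
\item Every choice has $\nu^*\le C_\kappa\varepsilon^{\kappa}$ for each
$0<\kappa<\log_2(e/2)=0.4426\ldots$ (Theorem~\ref{thm:cube}). Hence a
period $n^{1.01}$ allows a threshold independent of $n$, whereas a
period $n(\log n)^{100}$ does not (Corollary~\ref{cor:main}).
\item Every choice has $\nu^*<1$. In particular, the deterministic
guarantee in~\cite[Theorem~1]{source} does not hold for the hold-based
loop in the small-gain regime. Section~\ref{sec:examples} gives a
counterexample of period six.
\end{itemize}

Several tools come from the theory of thin sets of integers. The moment
bounds for lacunary and Sidon sets, and the obstruction posed by
progressions, are classical~\cite{rudin}. Lemma~\ref{lem:random} is a
selection result of the type proved by Bourgain~\cite{bourgain} and
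Talagrand~\cite{talagrand}. We prove it directly because we need its
dependence on the parameters, using multiplicative weights~\cite{ahk} in
the spirit of~\cite{lee}. The use of cubes of integers against
$\Lambda(p)$ sets goes back to Miheev; see~\cite{fp,hare}. What is new
here is the link between these notions and the stability of the held
loop, the attacks that reverse the gradient estimate, and the resulting
thresholds.

Section~\ref{sec:problem} defines the threshold and derives the average
system. Section~\ref{sec:design} constructs resilient sets of
frequencies, and Section~\ref{sec:attacks} constructs attacks. Examples
and conclusions follow in Sections~\ref{sec:examples}
and~\ref{sec:conclusion}.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, the
cardinality of a finite set, or the length of a real interval. Functions
on $\ZN$ are identified with $N$-periodic sequences, and
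$\av{g}=N^{-1}\sum_{k=0}^{N-1}g[k]$. Logarithms are natural unless a base
is shown. The unsubscripted letters $c,C$ denote positive absolute
constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}

Consider the unknown map
\begin{equation}\label{eq:map}
f(\theta)=f^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),
\qquad \theta\in\mathbb{R}^n,\quad H=H^\top\succ0 .
\end{equation}
A \emph{frequency plan} of period $N$ is a set
$\Lambda=\{\lambda_1<\dots<\lambda_n\}$ of integers in $[1,N/6]$. Put
\[
\Omega_i=\frac{2\pi\lambda_i}{N}\le\frac\pi3,\qquad
s[k]=\sqrt2\,(\sin\Omega_1k,\dots,\sin\Omega_nk)^\top,\qquad
\varepsilon=\frac{\log(N/n)}{\log N}.
\]
Then $\av{s}=0$, $\av{ss^\top}=I$, and $|s[k]|\le\sqrt{2n}$. With dither
$as[k]$, demodulation signal $s[k]/a$, and gain $\gamma>0$, the
controller is
\begin{equation}\label{eq:loop}
\theta[k]=\hat\theta[k]+as[k],\qquad
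\hat\theta[k+1]=\hat\theta[k]-\frac{\gamma}{a}\,s[k]\,y_a[k].
\end{equation}
The estimation error is $\te=\hat\theta-\theta^*$.

\subsection{DoS Attack Model}

An attack is a set $J\subset\{1,2,\dots\}$ of jammed samples. Sample $0$
is delivered and initializes the holds. Let $\tau(k)$ be the last
delivered sample not later than $k$. Holding the signals in both channels
gives
\begin{equation}\label{eq:hold}
y_a[k]=f(\theta[\tau(k)]).
\end{equation}
The same formula results if only one of the two channels is attacked.
For $n=1$, \eqref{eq:loop}--\eqref{eq:hold} are the hold and demodulation
equations of~\cite{source}, with $\gamma=hK$, $\Omega_1=\omega h$, and
amplitude $\sqrt2a$. (One intermediate formula in~\cite{source} switches
the update off during attacks. We use the held measurement, as the
architecture there specifies.)

\begin{assumption}\label{as:dos}
For some $\eta\ge0$ and $\nu\in[0,1)$, and all integers $0\le k_1<k_2$,
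we have $|J\cap[k_1,k_2)|\le\eta+\nu(k_2-k_1)$.
\end{assumption}

\begin{definition}\label{def:tol}
A plan \emph{tolerates} $\nu$ if, for every map \eqref{eq:map} and every
$\eta\ge0$, there are $C_1,c_1>0$ with the following property. For all
$a\in(0,1]$ and $R>0$ there is $\gamma_0>0$ such that
\begin{equation}\label{eq:pes}
|\te[k]|\le C_1e^{-c_1\gamma k}|\te[0]|+C_1a,\qquad k\ge0,
\end{equation}
whenever $\gamma\le\gamma_0$, $|\te[0]|\le R$, and
Assumption~\ref{as:dos} holds. The \emph{threshold} $\nu^*$ of the plan
is the supremum of the values that it tolerates.
\end{definition}

Since \eqref{eq:pes} is uniform over attacks, it covers attackers who
observe the state.

\subsection{Average Closed-Loop System}

The attack may switch as fast as the dither, so it has to be averaged
together with the dither. For a window whose length $W$ is a multiple of
$N$, define
\[
G(k_0,W)=\frac1W\sum_{k=k_0}^{k_0+W-1}s[k]\,s[\tau(k)]^\top .
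\]
For a unit vector $v$ put $p[k]=v^\top s[k]$. Then $\av{p^2}=1$ and, with
sums restricted to the window,
\begin{equation}\label{eq:gain}
v^\top Gv=\frac1W\sum_kp[k]\,p[\tau(k)]
=1-\frac1W\sum_{k\in J}p[k]\bigl(p[k]-p[\tau(k)]\bigr).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\nu\in[0,1)$.
\begin{enumerate}
\item[(a)] Suppose that for each $\eta$ there are a multiple $W$ of $N$
and $g_0>0$ such that $v^\top G(k_0,W)v\ge g_0$ for all unit $v$, all
$k_0$, and all attacks satisfying Assumption~\ref{as:dos}. Then the plan
tolerates $\nu$.
\item[(b)] Suppose that an attack is periodic with period $W$, a multiple
of $N$, that it jams at most $\nu W$ samples per period, and that
$v^\top G(0,W)v<0$ for some $v$. Then there is $H\succ0$ such that, for
every $a\in(0,1]$ and almost every $\te[0]$,
$\sup_k|\te[k]|\to\infty$ as $\gamma\to0$. In particular,
$\nu^*\le\nu$.
\end{enumerate}
\end{lemma}

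\begin{proof}
Assumption~\ref{as:dos} gives $k-\tau(k)\le\eta/(1-\nu)$. Fix $a$ and
$R'$, suppose that $|\te[j]|\le R'$ for $j\le k_0$, and put
$x=\te[k_0]$. For small $\gamma$, every step up to time $k_0+W$ has size
$\mathcal O(\gamma)$. Hence $\te[\tau(k)]=x+\mathcal O(\gamma)$ in the
window, and
\[
y_a[k]=f(\theta^*+x)+a\,s[\tau(k)]^\top Hx
+\tfrac{a^2}{2}s[\tau(k)]^\top Hs[\tau(k)]+\mathcal O(\gamma).
\]
Since $s$ sums to zero over the window,
\begin{equation}\label{eq:step}
\te[k_0+W]=x-\gamma W(GHx+ab)+\mathcal O(\gamma^2),\qquad
b=\frac1{2W}\sum_ks[k]\,s[\tau(k)]^\top Hs[\tau(k)].
\end{equation}
Here $\|G\|\le2n$ and $|b|\le(2n)^{3/2}\|H\|$. The remainder may depend
on $a$ and $R'$, but it is uniform in $k_0$ and in the attack.

(a) Let $|x|_H^2=x^\top Hx$ and $x_m=\te[mW]$. We have
\[
|x-\gamma WGHx|_H^2\le|x|_H^2-2\gamma Wg_0|Hx|^2
+\mathcal O(\gamma^2)|x|^2 .
\]
Take $\gamma$ so small that the remainder in \eqref{eq:step} is at most
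$\gamma a$. After a further reduction of $\gamma$,
$|x_{m+1}|_H\le(1-c_2\gamma)|x_m|_H+C_2\gamma a$, with $c_2,C_2>0$
independent of $a$ and $R'$. Thus
\[
|x_m|_H\le(1-c_2\gamma)^m|x_0|_H+C_2a/c_2
\]
as long as the bound $R'$ holds. Choose $R'$ to exceed by one the
Euclidean bound that this inequality gives for $|x_0|\le R$. Within a
window the state moves by $\mathcal O(\gamma)\le a\le1$. By induction,
the bound $R'$ holds for all time, and \eqref{eq:pes} follows.

(b) The attack satisfies Assumption~\ref{as:dos} with $\eta=W$, and $G$
and $b$ are the same on all windows $[mW,(m+1)W)$. Let
$H=vv^\top+\delta I$, with $\delta>0$ so small that
$\operatorname{tr}(GH)<0$. Then $-GH$ has an eigenvalue with positive
real part. The solutions of $\dot x=-GHx-ab$ are therefore unbounded,
except possibly for initial values in a proper affine subspace. By
\eqref{eq:step}, $x_m$ is an Euler scheme for this equation with step
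$\gamma W$ and local error $\mathcal O(\gamma^2)$ on bounded sets. It
converges to the solution on every bounded time interval as
$\gamma\to0$. This proves the claim, which contradicts \eqref{eq:pes}.
\end{proof}

\section{Resilient Frequency Plans}\label{sec:design}

\subsection{Concentration of the Probing Energy}

Call $w:\ZN\to[0,1]$ a \emph{$\mu$-weight} if $\av{w}\le\mu$. Suppose that
a set $A$ of at most $\mu W$ samples lies in a window of length $W$, a
multiple of $N$. Counting its elements in each residue class gives a
$\mu$-weight $w$ such that
\begin{equation}\label{eq:weight}
\sum_{k\in A}g[k]=W\av{wg}\quad\text{for every $N$-periodic } g .
\end{equation}
If $\nu<\mu$ and $W\ge\eta/(\mu-\nu)$, this applies to the jammed samples
of any window.

Let $V_\Lambda$ be the real span of $\cos\Omega_ik$ and $\sin\Omega_ik$,
$1\le i\le n$, and put
\[
\chi_\Lambda(\mu)=\sup\{\av{wp^2}:\ p\in V_\Lambda,\ \av{p^2}\le1,\
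w\text{ a $\mu$-weight}\}.
\]
Let $B$ be the set of integers in $(N/12,N/6]$.

\begin{lemma}\label{lem:band}
If $\Lambda\subset B$ and $\chi_\Lambda(\mu)<1/5$, then $\nu^*\ge\mu$.
\end{lemma}

\begin{proof}
Let $\nu<\mu$, $W\ge\eta/(\mu-\nu)$, and $\chi=\chi_\Lambda(\mu)$. For a
unit vector $v$ define
\[
P[k]=-\sum_iv_i\,\frac{\sqrt2\cos(\Omega_i(k-\frac12))}{2\sin(\Omega_i/2)} .
\]
Then $P\in V_\Lambda$ and $P[k+1]-P[k]=p[k]$. Since
$2\sin(\Omega_i/2)>2\sin(\pi/12)>1/2$, we have $\av{P^2}\le4$ and
$|P|\le2\sqrt{2n}$.

By \eqref{eq:weight}, the terms $p[k]^2$ with $k\in J$ in
\eqref{eq:gain} total at most $W\chi$. Split the jammed samples of the
window into maximal runs $[\alpha,\alpha')$. A run contributes
\[
\sum_{k=\alpha}^{\alpha'-1}p[k]\,p[\tau(k)]
=p[\tau(\alpha)]\,(P[\alpha']-P[\alpha]).
\]
A run with $\alpha=k_0$ contributes at most $8n$ in absolute value. For
every other run, $\tau(\alpha)=\alpha-1$. Each of the three sets
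$\{\alpha-1\}$, $\{\alpha\}$, $\{\alpha'\}$, taken over those runs, has at
most $\mu W$ elements and lies in a window of length $W$. By
Cauchy--Schwarz and \eqref{eq:weight}, those runs contribute at most
$2\sqrt{W\chi}\sqrt{4W\chi}=4W\chi$ in absolute value. Hence
$v^\top Gv\ge1-5\chi-8n/W$, and Lemma~\ref{lem:avg}(a) applies for
large $W$.
\end{proof}

\subsection{Stability Analysis for Explicit Plans}

A set of integers is a \emph{Sidon set} if the sums $\lambda+\lambda'$,
$\lambda\le\lambda'$, of its elements are distinct.

\begin{theorem}\label{thm:explicit}
\begin{enumerate}
\item[(a)] Every plan has $\nu^*\ge1/(4n)$.
\item[(b)] If $\lambda_{i+1}\ge2\lambda_i$ for all $i$, then
$\nu^*\ge c/\sqrt{n\log(en)}$.
\item[(c)] If $\Lambda\subset B$ is a Sidon set, then $\nu^*\ge1/75$. For
every $n$ there is such a plan with $N\le96n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b), take $\nu<\mu$ and $W\ge\eta/(\mu-\nu)$, and apply
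Lemma~\ref{lem:avg}(a) to the bounds below.

(a) Since $|p|\le\sqrt{2n}$, \eqref{eq:gain} gives
$v^\top Gv\ge1-4n\mu$.

(b) Every nonempty sum $\sum\pm\lambda_i$ of distinct elements is nonzero
and has absolute value less than $N$. Hence every nonempty product of
distinct tones has mean zero. The inequality
$e^{xu}\le\cosh x+u\sinh x$, valid for $|u|\le1$, then gives
\[
\av{e^{tp}}\le\prod_i\cosh(\sqrt2\,tv_i)\le e^{t^2},\qquad
t\in\mathbb{R}.
\]
Let $w$ be a $\mu$-weight, increased if necessary so that $\av w=\mu$.
For $t>0$, Jensen's inequality yields
$\exp(t\av{w|p|}/\mu)\le2e^{t^2}/\mu$. Taking $t=\sqrt{\log(2/\mu)}$ gives
$\av{w|p|}\le2\mu\sqrt{\log(2/\mu)}$. By \eqref{eq:gain} and
\eqref{eq:weight},
\[
v^\top Gv\ge1-4\mu\sqrt{2n\log(2/\mu)} .
\]
This is at least $1/2$ for $\mu=c/\sqrt{n\log(en)}$ with $c$ small.

(c) Let $p\in V_\Lambda$ with $\av{p^2}=1$. Write $p=\operatorname{Re}F$,
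where $F$ is a combination of the $e^{\mathrm i\Omega_ik}$, so that
$\av{|F|^2}=2$. Since $\Lambda\subset B$, both $F^4$ and $F^3\bar F$ have
mean zero. The Sidon property gives $\av{|F|^4}\le2\av{|F|^2}^2$.
Therefore $\av{p^4}=\frac38\av{|F|^4}\le3$, and
$\chi_\Lambda(\mu)\le\sqrt{3\mu}$ by Cauchy--Schwarz.
Lemma~\ref{lem:band} applies to every $\mu<1/75$.

For existence, take a prime $q\in[n,2n]$, put $N=24q^2$, and use the
Erd\H{o}s--Tur\'an Sidon set~\cite{et}, translated into $B$:
\[
\lambda_{j+1}=2q^2+1+2qj+(j^2\bmod q),\qquad 0\le j<n.\qedhere
\]
\end{proof}

\subsection{Stability Analysis for Random Plans}

A Sidon set forces $N$ to be at least of order $n^2$. Random selection
allows much shorter periods.

\begin{lemma}\label{lem:random}
Let $N\ge24$ and $\delta,\mu\in(0,1)$. Form $\Lambda$ by selecting each
element of $B$ independently with probability $\delta$. With probability
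at least $1-1/(N-1)$,
\begin{equation}\label{eq:chi}
\chi_\Lambda(\mu)\le
\frac{192\sqrt\delta+2304\,\mu\log(3/\mu)\log N}{\log(1/\delta)} .
\end{equation}
\end{lemma}

\begin{proof}
We encode the large Fourier coefficients of a concentrated function by
short words, and then take a union bound over all words. Let
$\mathcal T$ consist of the functions $\cos(2\pi\lambda k/N)$ and
$\sin(2\pi\lambda k/N)$, $\lambda\in B$. Put $D=\log(3/\mu)>1$ and
$u_j=2^{-j}$.

\smallskip\noindent\emph{Encoding.}
Let $g:\ZN\to\mathbb{R}$ satisfy
\begin{equation}\label{eq:g}
\av{g^2}\le1,\qquad \av{|g|}\le\sqrt\mu .
\end{equation}
For $\varphi\in\mathcal T$ put $x_\varphi=\av{g\varphi}/\sqrt\mu\in[-1,1]$.
Let $z_\lambda$ be the larger of the two values $|x_\varphi|$ at the
frequency $\lambda$. Bessel's inequality gives
$\sum_{\lambda\in B}z_\lambda^2\le1/(2\mu)$.

Equip $\ZN\times\{\pm1\}$ with the uniform probability measure, with
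expectation $\mathbb E$. With $m_0=\av{|g|}/\sqrt\mu\le1$, the function
\[
\Phi(k,\iota)=2\max\{\iota g[k],0\}/\sqrt\mu+1-m_0
\]
is a probability density. It satisfies
$\mathbb E\{\Phi\,\iota\varphi\}=x_\varphi$ and
$\mathbb E\{\Phi^2\}=2\av{g^2}/\mu+1-m_0^2\le3/\mu$. By Jensen's
inequality, $\mathbb E\{\Phi\log\Phi\}\le D$.

Start with the density $\Psi=1$ and run stages $j=1,2,\dots$. In stage
$j$, as long as some function $\xi=\pm\iota\varphi$, with
$\varphi\in\mathcal T$, satisfies $\mathbb E\{(\Phi-\Psi)\xi\}>u_j$,
replace $\Psi$ by $\Psi e^{u_j\xi}/\mathbb E\{\Psi e^{u_j\xi}\}$.
Hoeffding's lemma gives
$\log\mathbb E\{\Psi e^{u_j\xi}\}\le u_j\mathbb E\{\Psi\xi\}+u_j^2/2$. Each
replacement therefore lowers the relative entropy
$\mathbb E\{\Phi\log(\Phi/\Psi)\}\ge0$ by at least $u_j^2/2$. So stage
$j$ ends after some finite number $t_j$ of replacements, and
$\sum_jt_ju_j^2\le2D$.

Record the chosen functions $\xi$ in order, with a marker at the end of
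each stage. The alphabet has $4|B|+1\le N$ letters. The word recorded by
the end of stage $j$ has length $m_j=j+t_1+\dots+t_j$, and
\begin{equation}\label{eq:length}
\sum_{j\ge1}m_ju_j^2\le\tfrac49+\tfrac43\cdot2D\le4D .
\end{equation}
This word alone determines $j$ and the current $\Psi$. It therefore
determines the set $\mathcal Q_j$ of frequencies $\lambda\in B$ at which
one of the two functions $\varphi$ has
$|\mathbb E\{\Psi\,\iota\varphi\}|>2u_j$. Because stage $j$ has ended,
\begin{equation}\label{eq:sandwich}
\{\lambda:z_\lambda>3u_j\}\subset\mathcal Q_j\subset
\{\lambda:z_\lambda>u_j\}.
\end{equation}

\smallskip\noindent\emph{Union bound.}
For a fixed set $\mathcal Q\subset B$, the expectation of
$\delta^{-|\mathcal Q\cap\Lambda|/2}$ is at most
$\exp(\sqrt\delta\,|\mathcal Q|)$. By Markov's inequality, the bound
\begin{equation}\label{eq:count}
|\mathcal Q\cap\Lambda|\le
\frac{2\,(\sqrt\delta\,|\mathcal Q|+2m\log N)}{\log(1/\delta)}
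\end{equation}
fails with probability at most $N^{-2m}$. There are at most $N^m$ words
of length $m$, and the sets that they determine do not depend on
$\Lambda$. Hence, with probability at least $1-1/(N-1)$,
\eqref{eq:count} holds for every $m\ge1$ and every set determined by a
word of length $m$. Fix such a $\Lambda$.

\smallskip\noindent\emph{Summation over levels.}
If $z_\lambda>0$, the first $j\ge1$ with $z_\lambda>3u_j$ also satisfies
$z_\lambda\le6u_j$. Moreover, \eqref{eq:sandwich} gives
$\sum_ju_j^2|\mathcal Q_j|\le\frac43\sum_{\lambda\in B}z_\lambda^2
\le2/(3\mu)$. With \eqref{eq:length}--\eqref{eq:count}, every $g$
satisfying \eqref{eq:g} obeys
\begin{equation}\label{eq:zsum}
\sum_{\lambda\in\Lambda}z_\lambda^2
\le36\sum_ju_j^2\,|\mathcal Q_j\cap\Lambda|
\le\frac{72}{\log(1/\delta)}
\Bigl(\frac{2\sqrt\delta}{3\mu}+8D\log N\Bigr).
\end{equation}
Finally, let $p\in V_\Lambda$ with $\av{p^2}\le1$, and let $w$ be a
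$\mu$-weight with $\av{wp^2}>0$. The function $g=wp/\sqrt{\av{wp^2}}$
satisfies \eqref{eq:g}. If $\Pi$ is the orthogonal projection onto
$V_\Lambda$, then
\[
\av{wp^2}=\av{gp}^2\le\av{(\Pi g)^2}
\le4\mu\sum_{\lambda\in\Lambda}z_\lambda^2 .
\]
Together with \eqref{eq:zsum}, this proves \eqref{eq:chi}.
\end{proof}

\begin{theorem}\label{thm:random}
There are absolute constants $C_0,c>0$ such that, whenever $N\ge C_0n$,
some plan with $n$ frequencies and period $N$ has
\[
\nu^*\ge\frac{c\,\varepsilon}{\log(e/\varepsilon)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:random} with $\delta=96n/N$ and
$\mu=c\,\varepsilon/\log(e/\varepsilon)$. For $C_0$ large,
$192\sqrt\delta/\log(1/\delta)\le1/10$ and
$\log(1/\delta)\ge\frac12\varepsilon\log N$. For $c$ small,
\eqref{eq:chi} then gives
\[
\chi_\Lambda(\mu)\le\tfrac1{10}+4608\,\mu\log(3/\mu)/\varepsilon<\tfrac15 .
\]
Since $|B|\ge N/24$, the mean of $|\Lambda|$ is at least $4n$. By
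Chebyshev's inequality, $|\Lambda|<n$ has probability at most $4/9$. Some
$\Lambda$ therefore has both $|\Lambda|\ge n$ and
$\chi_\Lambda(\mu)<1/5$. Passing to a subset of size $n$ cannot increase
$\chi_\Lambda$, and Lemma~\ref{lem:band} completes the proof.
\end{proof}

\section{Dither-Synchronized Attacks on the Multivariable Loop}
\label{sec:attacks}

\subsection{Reversing the Gradient Estimate}

Removing most of the probing energy need not make \eqref{eq:gain}
negative. The next lemma reverses its sign by holding each value for
about three quarters of a cycle.

\begin{lemma}\label{lem:attack}
Let $\bar\Omega\in(0,\pi/3]$ and $\ell=\lceil3\pi/(2\bar\Omega)\rceil$, so
that $\ell\bar\Omega<6$. Let $v$ be a unit vector supported on tones with
$0.95\,\bar\Omega\le\Omega_i\le\bar\Omega$, and put
$p_*[t]=\max_{0\le j<\ell}|p[t+j]|$. If $E\subset\ZN$ satisfies
\begin{equation}\label{eq:leak}
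\av{\mathbf 1_{E^c}\,p_*^2}\le1/100,
\end{equation}
then $\nu^*\le(1-1/\ell)\,|E|/N$.
\end{lemma}

\begin{proof}
For the tones in question, $(\ell-\frac12)\Omega_i\in[5\pi/4,7\pi/4]$.
Thus
\begin{equation}\label{eq:dirichlet}
\sum_{j=0}^{\ell-1}\cos j\Omega_i
=\frac12+\frac{\sin((\ell-\frac12)\Omega_i)}{2\sin(\Omega_i/2)}
\le\frac{\pi/6-1/\sqrt2}{\bar\Omega}\le-0.03\,\ell .
\end{equation}
For each offset $r\in\{0,\dots,\ell-1\}$, divide the integers into blocks
$[t,t+\ell)$ with $t\equiv r\pmod\ell$. If $t\bmod N\in E$, jam all
samples of the block except $t$. Otherwise jam none. This pattern has
period $\ell N$.

The block starting at $t$ contributes to $\sum_kp[k]p[\tau(k)]$ at most
\[
\sum_{j=0}^{\ell-1}p[t]\,p[t+j]+2\ell\,\mathbf 1_{E^c}(t)\,p_*[t]^2 .
\]
The mean of $p[t]p[t+j]$ over $t$ is $\sum_iv_i^2\cos j\Omega_i$. Averaged
over the $\ell$ offsets, the gain per sample is therefore at most
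$-0.03+0.02=-0.01$, by \eqref{eq:leak} and \eqref{eq:dirichlet}. The
jammed fraction, averaged in the same way, is $(1-1/\ell)|E|/N$.

To obtain a single attack, use pattern $r$ on
$[rm\ell N,(r+1)m\ell N)$, deliver the first sample of each of these
$\ell$ segments, and repeat with period $m\ell^2N$. The extra deliveries
change at most $\ell$ terms per segment and do not increase the jammed
fraction. For large $m$ the gain remains negative, and
Lemma~\ref{lem:avg}(b) applies.
\end{proof}

\subsection{Attacks on Progressions and on Widely Spread Plans}

An \emph{octave} is an interval $[2^j,2^{j+1})$.

\begin{theorem}\label{thm:structured}
\begin{enumerate}
\item[(a)] Every plan has $\nu^*<1$.
\item[(b)] If $\Lambda$ contains an arithmetic progression of $r\ge2$
terms, then $\nu^*\le C/r$.
\item[(c)] If $\Lambda$ meets $L\ge2$ octaves, then
$\nu^*\le C/\sqrt{L\log L}$.
\end{enumerate}
Consequently, for $n\ge2$, an equally spaced plan has
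$\nu^*=\Theta(1/n)$, and a plan with $\lambda_{i+1}\ge2\lambda_i$ for all
$i$ has $\nu^*=\Theta(1/\sqrt{n\log n})$, uniformly in $N$.
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:attack} to a single tone with $E=\ZN$. The
last assertion follows from (b), (c), and Theorem~\ref{thm:explicit}.

\smallskip\noindent\emph{Progressions.}
Let the progression have largest term $\bar\lambda$ and difference $d$, so
that $d\le\bar\lambda/(r-1)$. Its top $m=\lceil r/20\rceil$ terms lie in
$[0.95\bar\lambda,\bar\lambda]$. Put $v_i=m^{-1/2}$ on these terms and
$\bar\Omega=2\pi\bar\lambda/N$. Let $x(t)$ be the distance from $dt/N$ to
the nearest integer. Summing a geometric series gives
$|p[t]|\le\sqrt{2/m}/(2x(t))$.

Let $E=\{t:x(t)\le800/m\}$. For $0\le j<\ell$ we have
$jd/N\le\ell\bar\Omega/(2\pi(r-1))\le1/m$. Hence, off $E$,
$x(t+j)\ge x(t)/2$ and $p_*[t]^2\le2/(m\,x(t)^2)$. Modulo one, $dt/N$ is
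uniformly distributed on the multiples of $1/N'$, where
$N'=N/\gcd(d,N)\ge N/d\ge m$. Using $\sum_{i>y}i^{-2}\le2/y$ for $y\ge1$,
we obtain
\[
\frac{|E|}{N}\le\frac{1601}{m},\qquad
\av{\mathbf 1_{E^c}p_*^2}\le\frac{4N'}{m}\sum_{i>800N'/m}i^{-2}
\le\frac1{100}.
\]
Lemma~\ref{lem:attack} gives (b).

\smallskip\noindent\emph{Widely spread plans.}
We may assume that $L$ is large. Take one tone from every fourth occupied
octave, and relabel these tones $\Omega_1<\dots<\Omega_M$. Then
$M=\lceil L/4\rceil$ and $\Omega_{i+1}\ge8\Omega_i$. Let
$b=\lfloor\frac14\log_8M\rfloor\ge1$ and $m=M-b\ge16b$. Choose the unit
vector $v$ for which
\[
p[k]=\frac1{\sqrt b}\sum_{i\le b}\sin\Omega_ik
+\frac1{\sqrt m}\sum_{i>b}\sin\Omega_ik .
\]
Call the components of $\{t\in\mathbb{R}:\sin\Omega_it\ge\frac12\}$ the
\emph{crests} of tone $i$, and those of
$\{t:\sin\Omega_it\le-\frac12\}$ its \emph{troughs}. Each has length
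$2\pi/(3\Omega_i)$. Every closed interval four times as long contains a
whole crest and a whole trough.

A crest of tone $i$ thus contains at least
$\lfloor\Omega_{i+1}/(4\Omega_i)\rfloor\ge\Omega_{i+1}/(8\Omega_i)$ crests
of tone $i+1$, which fill at least $1/8$ of it. The crests of tone $1$
fill $1/3$ of $[0,N]$. By induction, there is a family $\mathcal I$ of
crests of tone $b$ in $(0,N)$, of total length $\rho N$ with
$\rho\ge8^{-b}\ge M^{-1/4}$, on which the first $b$ sines are all at least
$1/2$.

Fix $I\in\mathcal I$. Its first half contains a trough of tone $b+1$,
which contains a trough of tone $b+2$, and so on. The last trough has
length at least $2$, so it contains an integer $t_I$. There,
\[
p[t_I]\le\sqrt b-\sqrt m/2\le-\sqrt m/4 .
\]
Jam the integers of $I$ that are larger than $t_I$. Their number is at
most $|I|$. It is at least $\pi/(3\Omega_b)-1\ge0.9/\Omega_b$, because
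$\Omega_b\le\pi/24$. A sum of $\sin\Omega_ik$ over consecutive integers is
at most $\pi/\Omega_i$ in absolute value, and
$\sum_{i>b}\pi/\Omega_i\le0.45/\Omega_b$. The sum of $p$ over this burst
is therefore at least
\[
\frac{0.45\,(\sqrt b-1/\sqrt m)}{\Omega_b}\ge\frac{\sqrt b}{3\Omega_b}.
\]
So the burst lowers $\sum_kp[k]p[\tau(k)]$ by at least
$\sqrt{bm}/(12\Omega_b)=\Gamma|I|$, where $\Gamma=\sqrt{bm}/(8\pi)$.

For large $L$ we have $\rho\Gamma\ge4$. Put
$q=\lfloor\rho\Gamma/2\rfloor\ge\rho\Gamma/4$, and launch all these bursts
in one dither period out of every $q$. Then
$v^\top Gv\le1-\rho\Gamma/q\le-1$, and the jammed fraction is at most
$\rho/q\le4/\Gamma$. Lemma~\ref{lem:avg}(b) gives (c).
\end{proof}

The hold is essential in part (c). The proof of
Theorem~\ref{thm:explicit}(b) shows that combinations of doubling tones
have sub-Gaussian tails uniformly in $n$, so they carry little energy on
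any small set of samples. The attack succeeds by prolonging their rare
peaks.

\subsection{Attacks on Arbitrary Plans}

A designer can avoid long progressions and stay within a narrow band. A
dense plan, however, always contains a large cube
$\{\lambda_0+\sum_{r\in S}d_r:S\subset\{1,\dots,d\}\}$, and the beats of
its tones concentrate the probing energy.

\begin{theorem}\label{thm:cube}
For every $\kappa\in(0,\log_2(e/2))$ there is $C_\kappa$ such that every
plan with $n$ frequencies and period $N$ has
\[
\nu^*\le C_\kappa\,\varepsilon^\kappa
=C_\kappa\Bigl(\frac{\log(N/n)}{\log N}\Bigr)^{\kappa}.
\]
\end{theorem}

\begin{proof}
We fix the constants, locate a cube, and then apply
Lemma~\ref{lem:attack}.

\smallskip\noindent\emph{Choice of constants.}
Let $\mathcal M(\zeta)$ be the mean of $(1+\cos x)^\zeta$ over the circle.
The Fourier series
$\log(1+\cos x)=-\log2+2\sum_{j\ge1}(-1)^{j+1}j^{-1}\cos jx$ gives
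$\mathcal M'(1)=1-\log2$. Since $\mathcal M(1)=1$,
\[
\lim_{\zeta\uparrow1}\mathcal M(\zeta)^{1/(1-\zeta)}=2/e<2^{-\kappa}.
\]
Fix $\zeta\in(0,1)$ with $\mathcal M(\zeta)^{1/(1-\zeta)}<2^{-\kappa}$. By
uniform continuity and the Weierstrass theorem, there are $x_0>0$ and a
real trigonometric polynomial $U$, of degree at most $Q\ge1$ and mean
$\bar U$, such that
\begin{equation}\label{eq:U}
U(x)\ge\max_{|y|\le x_0}(1+\cos(x+y))^\zeta,\qquad
\bar U^{1/(1-\zeta)}\le2^{-\kappa}.
\end{equation}
Put $\beta=\min\{1/20,\,x_0/6,\,1/Q\}$. All of these depend only on
$\kappa$.

By enlarging $C_\kappa$, we may assume that $\varepsilon\le1/8$ and that
$\varepsilon$ is as small as needed in terms of $\kappa$. Since $N\ge6n$,
we have $\varepsilon\ge1/\log N$, so $N$ is then as large as needed. Let
$d$ be the largest integer with $2^d\varepsilon\le1/4$.

\smallskip\noindent\emph{A narrow cube with independent edges.}
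At least $n/2$ elements of $\Lambda$ exceed $n/2$. They are covered by
those intervals $((1-\beta)^{j+1}N/6,\,(1-\beta)^jN/6]$, $j\ge0$, whose
right endpoint exceeds $n/2$. These intervals have total length at most
$N/6$. So one of them, with right endpoint $\bar\lambda$ and length
$Y=\beta\bar\lambda\ge\beta n/2$, contains a set $A_0\subset\Lambda$ with
\[
\frac{|A_0|}{4Y}\ge\frac{3n}{4N}\ge N^{-2\varepsilon}.
\]
We follow Szemer\'edi's cube argument~\cite{szemeredi}, excluding a few
differences at each step. Suppose that $i<d$, that $d_1,\dots,d_i$ have
been chosen, and that $A_i\subset A_0$ satisfies
\begin{equation}\label{eq:Ai}
|A_i|/(4Y)\ge N^{-2^{i+1}\varepsilon}.
\end{equation}
Call a positive integer $d'$ \emph{forbidden} if
$h_0d'=\sum_{r\le i}h_rd_r$ for some integers $1\le h_0\le Q$ and
$|h_r|\le Q$. At most $F=Q(2Q+1)^d$ integers are forbidden. Since
$2^d\le\log N$, the number $F$ is bounded by a power of $\log N$. On the
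other hand, \eqref{eq:Ai} gives
\[
|A_i|\ge2\beta nN^{-1/4}\ge2\beta\sqrt N\ge4F+2 .
\]
Thus at least $\binom{|A_i|}{2}-F|A_i|\ge|A_i|^2/4$ pairs in $A_i$ have a
difference that is not forbidden. There are at most $Y$ possible
differences, so some non-forbidden $d_{i+1}$ occurs at least
$|A_i|^2/(4Y)$ times. The set $A_{i+1}=A_i\cap(A_i-d_{i+1})$ then
satisfies \eqref{eq:Ai} with $i+1$ in place of $i$.

After $d$ steps, choose $\lambda_0\in A_d$. The cube with base $\lambda_0$
and edges $d_1,\dots,d_d$ lies in $A_0$, so $\sum_rd_r\le Y$. For integers
$|h_r|\le Q$, not all zero, the construction gives
\begin{equation}\label{eq:indep}
0<\Bigl|\sum_rh_rd_r\Bigr|\le QY<N .
\end{equation}
In particular, the cube has $2^d$ distinct elements.

\smallskip\noindent\emph{The attack.}
Put $v_i=2^{-d/2}$ on the cube, $\bar\Omega=2\pi\bar\lambda/N$, and
$\Delta_r=2\pi d_r/N$. Since $\beta\le1/20$, the tones of the cube lie in
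$[0.95\,\bar\Omega,\bar\Omega]$. We have
\[
p[k]=2^{(1-d)/2}\operatorname{Im}
\Bigl(e^{2\pi\mathrm i\lambda_0k/N}\prod_r(1+e^{\mathrm i\Delta_rk})\Bigr),
\qquad p[k]^2\le2\prod_r(1+\cos\Delta_rk).
\]
Also $\ell\Delta_r\le\beta\ell\bar\Omega\le x_0$. Hence \eqref{eq:U} gives
$p_*[t]^{2\zeta}\le2\prod_rU(\Delta_rt)$. By \eqref{eq:indep}, only the
product of the constant terms survives averaging over $\ZN$, so
\[
\av{p_*^{2\zeta}}\le2\bar U^d .
\]
Let $T=(200\,\bar U^d)^{-1/(1-\zeta)}$ and $E=\{t:p_*[t]^2>T\}$. Then
\[
\av{\mathbf 1_{E^c}p_*^2}\le2T^{1-\zeta}\bar U^d=\frac1{100},\qquad
\frac{|E|}N\le2T^{-\zeta}\bar U^d=\frac1{100\,T}
\le200^{1/(1-\zeta)}\,2^{-\kappa d}.
\]
Since $2^{-d}<8\varepsilon$, Lemma~\ref{lem:attack} completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
Let $N_n\ge6n$ be a sequence of integers. There are plans with $n$
frequencies and period $N_n$ whose thresholds are bounded away from zero
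if and only if
\[
\liminf_{n\to\infty}\frac{\log N_n}{\log n}>1 .
\]
\end{corollary}

\begin{proof}
The condition says that $\varepsilon=1-\log n/\log N_n$ is bounded away
from zero. It is necessary by Theorem~\ref{thm:cube}. It is sufficient by
Theorem~\ref{thm:random} for large $n$, and by
Theorem~\ref{thm:explicit}(a) for the finitely many other $n$.
\end{proof}

\begin{remark}\label{rem:gap}
The exponents of $\varepsilon$ in Theorems~\ref{thm:random}
and~\ref{thm:cube} do not match, and we do not determine the optimal one.
For the full random set in the proof of Theorem~\ref{thm:random}, the
exponent $1$ is correct. Indeed, let $\varepsilon\le1/4$ and
$r=\lfloor1/(2\varepsilon)\rfloor\le\log N$. The set $B$ contains
$\lfloor|B|/r\rfloor$ disjoint runs of $r$ consecutive integers, and each
is selected entirely with probability $\delta^r\ge N^{-1/2}$. With
probability tending to one as $N\to\infty$, some run is selected, and
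Theorem~\ref{thm:structured}(b) gives $\nu^*\le C\varepsilon$. The other
exponent, $\log_2(e/2)=1/\log2-1$, also appears in the entropic
uncertainty principle for binary cubes~\cite{cks}.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

Both examples are evaluated in closed form.

\subsection{A Scalar Loop}

Let $n=1$, $N=6$, and $\Lambda=\{1\}$. Over one period,
$s=\sqrt{3/2}\,(0,1,1,0,-1,-1)$. Deliver only the samples
$k\equiv0,2\pmod6$, so that $\nu=2/3$. The held dither is
$\sqrt{3/2}\,(0,0,1,1,1,1)$, and
\[
G=\tfrac16\cdot\tfrac32\,(1+0-1-1)=-\tfrac14 .
\]
By Lemma~\ref{lem:avg}(b), the estimate is driven away from the minimizer.
Averaging the two communication modes separately, as in~\cite{source},
predicts the mean gain $1-\nu=+1/3$. That calculation treats a jammed
interval as neutral. But the held output is multiplied by only part of a
demodulation cycle, and that part need not sum to zero.

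\subsection{Ten Lost Packets per Period}

Let $n$ be even, $N=6n$, and $\Lambda=\{1,\dots,n\}$. Put $t_0=N/4$,
$v=s[t_0]/n$, and $p=v^\top s$. Then $|v|^2=1/n$, so $p^2$ sums to $6$ over
a period. For fixed $j$,
\[
p[t_0+j]=\frac1n\sum_{i=1}^n\bigl(\cos\Omega_ij-\cos\Omega_i(2t_0+j)\bigr)
\longrightarrow\frac{\sin(\pi j/3)}{\pi j/3}\qquad(n\to\infty).
\]
With $c_0=3\sqrt3/(2\pi)$, the limits for $|j|=0,1,2,3,4$ are
$1,\,c_0,\,c_0/2,\,0,\,-c_0/4$. Around $N-t_0$ the limits are the negatives
of these. Jam the five samples $j=-3,\dots,1$ around each of $t_0$ and
$N-t_0$. By the same calculation as in \eqref{eq:gain},
\[
N\,v^\top Gv\longrightarrow
6-2\Bigl(1+\frac{9c_0^2}{4}\Bigr)-\frac{c_0}{2}\Bigl(1+\frac{5c_0}{2}\Bigr)
\approx-0.346 .
\]
Thus, for all large even $n$, losing ten packets out of every $6n$
destabilizes this plan on a suitable map. The plan of
Theorem~\ref{thm:explicit}(c) has the same number of tones and the same
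dither power, and it tolerates every attack fraction below $1/75$.

\section{Conclusion}\label{sec:conclusion}

Without attacks, all frequency plans give the loop
\eqref{eq:loop}--\eqref{eq:hold} the same averaged gain. Under DoS attacks
their thresholds range from order $1/n$ to a constant. Equal spacing fails
because the probing energy concentrates in time, and geometric spacing
fails because the hold prolongs rare peaks. Sidon sets and random sets
within a band of ratio two avoid both effects. The price is a longer
period: a threshold independent of the dimension is attainable exactly
when $N$ exceeds $n$ by a fixed power of $n$.

The optimal exponent in Remark~\ref{rem:gap} remains open. So do the
effects of dither phases, unequal gains, and tones near the Nyquist
frequency. The upper bounds concern free-running sinusoids. They do not
apply to other waveforms, or to controllers that detect losses and stop
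the dither as in~\cite{labar}.

\end{document}
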